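\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\diag}{diag}

\title{Deep Neural Multivariate Regression: Exact Solutions of the\\ Nonlinear Unconstrained Feature Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
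The Unconstrained Feature Model (UFM) predicts the training error of neural multivariate regression from the target covariance, but it keeps only the last linear layer of the network. This paper solves the model exactly with any number of nonlinear layers, for Gaussian targets and weak weight decay. We address two questions: (1) Can nonlinear layers improve on the collapsed, deep linear solution, as they do in classification? (2) Do the predictions of the UFM about multi-task learning and target whitening survive depth? We prove that the collapsed solution is globally optimal for every depth, target dimension and covariance, among networks of all widths with arbitrary 1-Lipschitz activations. For whitened targets this holds up to a weight decay exponentially small in the depth, and the exponential dependence is necessary. The resulting closed form reverses the multi-task comparison: with correlated targets, one multi-task network has strictly \emph{larger} training MSE than separate single-task networks, also on finite samples. It also gives a depth-dependent criterion for whitening. The main tool is a sharp extension of the Schatten-norm bound for deep linear networks to nonlinear networks, proved using estimation in Gaussian noise.
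\end{abstract}

\section{Introduction}

The global minima of the regularized loss of a deep neural network (DNN) can rarely be computed. As a result, even simple design questions, such as whether to train one network or several, are usually settled by experiment or with a simplified model.

The Unconstrained Feature Model (UFM) \cite{fang,mixon} is one such model. It treats the last-layer features as free variables. For multivariate regression, Andriopoulos et al.\ \cite{source} showed that its training mean-squared error (MSE) is $\sum_i\min\{\lambda_i,c\}$, where the $\lambda_i$ are the eigenvalues of the target covariance $\Sigma$ and $c$ is a regularization constant. They deduced that a multi-task model never has larger training MSE than equally regularized single-task models. They also deduced that, under weak regularization, whitening the targets helps exactly when their average variance is below one. Since the UFM underestimated the errors they measured, they asked for a more accurate model that is still tractable.

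The natural candidate is the deep UFM, which puts the nonlinear layers and their weight decay back. The evidence from classification is discouraging. There, ReLU layers can use low-rank codes to beat the collapsed solution once there are a few layers and a few classes \cite{sukenik24}. For regression, collapse across many layers has been observed, but its optimality with several targets has remained open \cite{rangamani}.

We study two questions:
\begin{enumerate}
\item \textbf{Collapsed versus nonlinear solutions.} Can nonlinear layers fit continuous targets at a smaller regularized loss than linear layers?
\item \textbf{The effect of depth on design choices.} Which predictions of the UFM about multi-task learning and whitening hold at the global minima of deep nonlinear networks?
\end{enumerate}

We answer both for Gaussian targets under weak weight decay $\mu$. Let $L$ be the depth, with $L=2$ for the UFM.
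\begin{itemize}
\item The collapsed solution is globally optimal among networks of any width with any 1-Lipschitz activations (Theorem \ref{thm:main}). At the optimum every weight matrix has rank equal to the target dimension, with explicit singular values. The training MSE has a closed form, asymptotic to $\mu^2\tr\Sigma^{2/L-1}$. For whitened targets, the weight decay at which this first fails is $e^{-\Theta(L)}$, uniformly in the number $n\ge2$ of targets.
\item For every $L\ge3$ and every non-diagonal $\Sigma$, the multi-task model has larger training MSE than the single-task models, and the ratio can be arbitrarily large (Theorem \ref{thm:multi}). Whitening helps if $\tr\Sigma<\tr\Sigma^{2/L-1}$ and hurts under the opposite inequality (Theorem \ref{thm:white}).
\end{itemize}

These results follow from a lower bound on the weight norm that holds for every output distribution (Theorem \ref{thm:cost}). It is the nonlinear counterpart of the Schatten quasi-norm formula on which the theory of deep linear networks rests, and it is an equality for the best network with a given Gaussian output.

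\section{Related work}

The UFM was introduced to explain neural collapse in classification \cite{papyan}. Its deep versions have been solved for linear layers \cite{dang}, for two layers joined by a ReLU \cite{tirer}, and for any number of ReLU layers with two classes \cite{sukenik23}. With more classes and layers, collapse is suboptimal \cite{sukenik24}; see \cite{garrod} for recent work on the low-rank bias of depth. For normalized residual architectures, collapse becomes optimal as the depth tends to infinity \cite{sukenik25}.

For regression, the UFM was solved in \cite{nrc} and applied to multi-task learning and whitening in \cite{source}. Rangamani and Unal \cite{rangamani} measured collapse below the last layer. Dong et al.\ \cite{dong} found that weight decay can push the features onto curved sets of lower dimension than the targets. A solution of this kind is what limits the range of our main theorem.

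The least squared weight norm of a depth-$L$ linear network computing a matrix $A$ is $L\tr(AA^T)^{1/L}$; see \cite{dai}. Jacot \cite{jacot} showed that the same expression, evaluated at a Jacobian, is a lower bound for nonlinear networks, and that finite data can be fitted through a one-dimensional bottleneck. We use the latter idea in Proposition \ref{prop:fail}. The associated function spaces are studied in \cite{ongie}. Jacobian bounds do not decide our problem, because free features prescribe no function and a small MSE does not control a Jacobian.

Our proofs use three known facts about Gaussian channels: the relation between mutual information and minimum mean-squared error (MMSE) \cite{gsv,palomar}, the single-crossing property of the MMSE \cite{gwsv,bustin}, and the entropic Kneser--Poulsen theorem of Aishwarya and Li \cite{aishwarya}. To our knowledge, the resulting inequality for weight norms is new, and it gives the first exact solution of a nonlinear deep UFM with arbitrary depth and arbitrarily many outputs.

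\section{The deep nonlinear UFM}\label{sec:model}

We regard the target as a random vector $Y\in\R^n$. For a finite training set, $\E$ is the average over the examples. We write $\langle X,X'\rangle=\E[X\cdot X']$ and $\|X\|^2=\E|X|^2$. Targets are centered. Their covariance $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ and diagonal entries $\sigma_1^2,\dots,\sigma_n^2$.

A \emph{network} of depth $L\ge2$ consists of a square-integrable feature vector $H$, which may depend on the example in any way, matrices $W_l$, biases $b_l$, and 1-Lipschitz maps $T_l$ between Euclidean spaces. It computes
\[
X_2=W_2H+b_2,\qquad X_{l+1}=W_{l+1}T_l(X_l)+b_{l+1},\qquad \hat Y=X_L .
\]
Its loss at weight decay $\mu>0$ is
\begin{equation}\label{eq:loss}
\cL=\frac12\|\hat Y-Y\|^2+\frac\mu2R,\qquad R:=\|H\|^2+\sum_{l=2}^L\|W_l\|_F^2,
\end{equation}
and its MSE is $\|\hat Y-Y\|^2$. Biases are not penalized. The case $L=2$ is the UFM with $c=\mu^2$. The \emph{ReLU model} minimizes \eqref{eq:loss} with $T_l=\mathrm{ReLU}$ and any fixed widths of at least $n$.

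Let $G\in\R^n$ be centered with covariance $\Gamma\succ0$. The \emph{collapsed network} with output $G$ has identity activations, zero biases, and
\begin{equation}\label{eq:collapsed}
H=\Gamma^{\frac1{2L}-\frac12}G,\qquad W_2=\dots=W_L=\Gamma^{\frac1{2L}},\qquad\text{so that}\qquad R=L\tr\Gamma^{1/L}.
\end{equation}
The ReLU model imitates it by adding a large constant before each activation and removing it with the next bias. This is exact on a finite training set. In general the output converges in $\|\cdot\|$ as the constant grows. For unbounded targets, we therefore define the training MSE as the limit along a minimizing sequence.

\subsection{The cost of an output distribution}

For a random vector $X$ and an independent standard Gaussian $Z$, let $\mmse_X(s)=\|X-\E[X\mid\sqrt sX+Z]\|^2$. For $0<p<1$, define
\[
S_p(X):=\frac{\sin\pi p}{\pi}\int_0^\infty\mmse_X(s)\,s^{-p}\,ds .
\]
If $X$ is Gaussian with covariance $\Gamma$, then $\mmse_X(s)=\tr\Gamma(I+s\Gamma)^{-1}$, and hence $S_p(X)=\tr\Gamma^p$. Distances between distributions will always be 2-Wasserstein distances.

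\begin{theorem}\label{thm:cost}
Let $L\ge2$ and $\Gamma\succ0$.

$(i)$ Every network satisfies
\[
R\ge L\,S_{1/L}(\hat Y).
\]
In particular, the least value of $R$ among networks with $\hat Y\sim\cN(0,\Gamma)$ is $L\tr\Gamma^{1/L}$.

$(ii)$ There is a constant $K$ such that, for every network and every $G\sim\cN(0,\Gamma)$ on the same probability space,
\begin{equation}\label{eq:tangent}
R\ge L\tr\Gamma^{1/L}+2\langle\Gamma^{1/L-1}G,\hat Y-G\rangle-K^L\|\hat Y-G\|^2 .
\end{equation}
The constant depends only on the distinct eigenvalues $r_1>\dots>r_m>0$ of $\Gamma^{1/L}$, and it can be chosen uniformly on compact sets of such $m$-tuples.

$(iii)$ Consider a sequence of networks whose output distributions converge to $\cN(0,\Gamma)$ and for which $\limsup R\le L\tr\Gamma^{1/L}$. For each $l\ge2$, the ordered squared singular values of $W_l$ converge in $\ell^1$ to the eigenvalues of $\Gamma^{1/L}$, both lists being padded with zeros.
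\end{theorem}

Part $(i)$ alone does not solve the regression problem. The functional $S_{1/L}$ is sensitive to fine scales: quantizing a Gaussian at scale $\delta$ lowers it by an amount of order $\delta^{2/L}$, while the squared error is only of order $\delta^2$. Part $(ii)$ shows that no network can collect this saving.

\subsection{Closed-form expressions}

Put $q:=1-2/L$. For $\lambda>0$ and small $\mu$, let $\beta_\mu(\lambda)$ be the largest root of $\beta+\mu\beta^{-q}=\sqrt\lambda$, and set
\begin{equation}\label{eq:D}
D_\mu(\lambda):=\bigl(\sqrt\lambda-\beta_\mu(\lambda)\bigr)^2=\mu^2\beta_\mu(\lambda)^{-2q}=\mu^2\lambda^{-q}+O(\mu^3).
\end{equation}
By the implicit function theorem, the expansion is locally uniform in $\lambda$. Scalar functions act on symmetric matrices through their eigenvalues. Define
\[
Y^*:=\beta_\mu(\Sigma)\Sigma^{-1/2}Y,\qquad
\cL^*:=\frac12\sum_{i=1}^n\Bigl[D_\mu(\lambda_i)+\mu L\,\beta_\mu(\lambda_i)^{2/L}\Bigr].
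\]
The collapsed network with output $Y^*$ has loss $\cL^*$. Our main result is that nothing does better.

\begin{theorem}\label{thm:main}
Let $Y\sim\cN(0,\Sigma)$ and $L\ge2$. There is $\mu_0=\mu_0(\Sigma,L)>0$ such that, for $0<\mu\le\mu_0$, every network satisfies
\begin{equation}\label{eq:growth}
\cL\ge\cL^*+\tfrac14\|\hat Y-Y^*\|^2 .
\end{equation}
Hence the infimum of the ReLU model is $\cL^*$. Along every minimizing sequence, $\hat Y\to Y^*$, the singular values of each of $W_2,\dots,W_L$ converge to $\beta_\mu(\lambda_1)^{1/L},\dots,\beta_\mu(\lambda_n)^{1/L},0,\dots,0$, and
\[
\MSE\longrightarrow\sum_{i=1}^nD_\mu(\lambda_i).
\]
For $\Sigma=I_n$, one can take $\mu_0=K_0^{-L}$ with an absolute constant $K_0$.
\end{theorem}

For $L=2$ this recovers the UFM value $n\mu^2$. For $L\ge3$, the leading term is $\mu^2\tr\Sigma^{-q}$. By Jensen's inequality, it exceeds the UFM value whenever the average variance $\bar\lambda=\tr\Sigma/n$ is below one. This agrees in direction with the underestimation reported in \cite{source}.

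The value $\cL^*$ is available to every target distribution with covariance $\Sigma$. Gaussian targets are therefore the hardest ones, and $\cL^*$ is the best upper bound on the optimal loss that depends on the targets only through $\Sigma$. The formula for the MSE is also stable under changes of the distribution.

\begin{corollary}\label{cor:finite}
Let $\mu\le\mu_0(\Sigma,L)$, and let the targets of a finite training set be at distance $\omega$ from $\cN(0,\Sigma)$. Every global minimum of the ReLU model satisfies
\[
\Bigl|\sqrt{\MSE}-\sqrt{\tr D_\mu(\Sigma)}\Bigr|\le5\omega .
\]
\end{corollary}

The exponential dependence of $\mu_0$ on the depth cannot be avoided.

\begin{proposition}\label{prop:fail}
Let $Y\sim\cN(0,I_n)$ with $n\ge2$, and let $L$ exceed an absolute constant. If $e^{-L/25}\le\mu\le1/(4L)$, then a sufficiently wide ReLU network has $\cL<\cL^*$.
\end{proposition}

\subsection{Networks with inputs}

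Consider now an ordinary network with input $x$. Here $H=T_1(W_1x+b_1)$, and the \emph{parameter-regularized loss} is \eqref{eq:loss} with $R$ replaced by $\sum_{l=1}^L\|W_l\|_F^2$.

\begin{corollary}\label{cor:inputs}
If $\Cov(x)\preceq I$, then Theorem \ref{thm:cost} holds with this penalty. If also $\Cov(Y)^{-1/2}Y=U(x-\E x)$ for a matrix $U$ with orthonormal rows, then Theorems \ref{thm:main}, \ref{thm:multi} and \ref{thm:white} and Corollary \ref{cor:finite} hold for the parameter-regularized loss.
\end{corollary}

Both conditions hold for whitened inputs with linear targets. They also hold for arbitrary targets on $M$ orthogonal inputs of norm $\sqrt M$, with $U=\Cov(Y)^{-1/2}\E[Yx^T]$. In these settings our results involve no unconstrained-feature approximation.

\section{Multi-task vs multiple single-task models}

We compare one ReLU model with $n$ outputs against $n$ scalar ReLU models of the same depth and weight decay. Let $\MSE(\text{multi})$ be the training MSE of the former and $\MSE(\text{n-single})$ the total for the latter. In the UFM, $\MSE(\text{multi})\le\MSE(\text{n-single})$ always \cite{source}. One more layer reverses this. Define
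\[
\gamma_L(\Sigma):=\frac{\sum_{i}\lambda_i^{-q}}{\sum_{i}\sigma_i^{-2q}} .
\]

\begin{theorem}\label{thm:multi}
Let $L\ge3$ and suppose $\Sigma$ is not diagonal. Then $\gamma_L(\Sigma)>1$, and the following hold.

$(i)$ If $Y\sim\cN(0,\Sigma)$, then for all sufficiently small $\mu$,
\[
\MSE(\textnormal{multi})=\sum_{i=1}^nD_\mu(\lambda_i)>\sum_{i=1}^nD_\mu(\sigma_i^2)=\MSE(\textnormal{n-single}).
\]
The ratio of the two sides tends to $\gamma_L(\Sigma)$ as $\mu\to0$.

$(ii)$ For every $\gamma<\gamma_L(\Sigma)$ there are $\omega_1,\mu_1>0$ with the following property. For every finite training set whose targets are within distance $\omega_1$ of $\cN(0,\Sigma)$, and every $0<\mu\le\mu_1$, all global minima satisfy
\[
\MSE(\textnormal{multi})\ge\gamma\,\MSE(\textnormal{n-single}).
\]
\end{theorem}

Part $(ii)$ applies with high probability to a large centered Gaussian sample, and the required sample size does not grow as $\mu\to0$. For two unit-variance targets with correlation $r$, we have $\gamma_L=\frac12[(1+r)^{-q}+(1-r)^{-q}]$, which is unbounded as $r\to1$.

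The mechanism is visible in \eqref{eq:D}. Weight decay in a deep network shrinks low-variance directions the most. A multi-task model works in the eigenbasis of $\Sigma$, where correlation creates such directions.

The experiments in \cite{source} did find a multi-task advantage. Theorem \ref{thm:multi} shows that, in deep networks, this advantage does not follow from the target covariance and global optimality. It must depend on something else, such as the inputs, the strength of the weight decay, the shape of the target distribution, or the optimizer.

\section{Target whitening and normalization}

Let $V=\diag(\sigma_1^2,\dots,\sigma_n^2)$, and let $P=V^{-1/2}\Sigma V^{-1/2}$ be the correlation matrix. As in \cite{source}, we train on $\Sigma^{-1/2}Y$ (whitening) or on $V^{-1/2}Y$ (normalization), undo the transformation on the predictions, and measure the error against $Y$.

\begin{theorem}\label{thm:white}
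Let $Y\sim\cN(0,\Sigma)$ and $L\ge2$. For all sufficiently small $\mu$,
\[
\MSE(\textnormal{de-whiten})=D_\mu(1)\tr\Sigma,\qquad
\MSE(\textnormal{de-normalize})=\tr\bigl(VD_\mu(P)\bigr),
\]
and the following hold.

$(i)$ Whitening strictly lowers the training MSE if $\sum_i\lambda_i<\sum_i\lambda_i^{2/L-1}$, and strictly raises it if $\sum_i\lambda_i>\sum_i\lambda_i^{2/L-1}$.

$(ii)$ If $L\ge3$ and $P\ne I$, then $\MSE(\textnormal{de-whiten})<\MSE(\textnormal{de-normalize})$.
\end{theorem}

For $L=2$, the criterion is the condition $\bar\lambda<1$ of \cite{source}. For $L\ge3$, that condition remains sufficient, by Jensen's inequality, but is no longer necessary. With $L=4$ and eigenvalues $3$ and $0.01$, whitening divides the MSE by about $3.5$, whereas the UFM predicts an increase.

The new criterion agrees with all four experiments in \cite{source}, although those targets are not Gaussian. Whitening helped on three datasets with $\bar\lambda<1$. It hurt on CARLA 2D, where $\tr\Sigma>209$ and $\tr\Sigma^{-q}<43$ at every depth.

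\section{Conclusion}

For Gaussian targets and weak weight decay, the deep nonlinear UFM is exactly solvable, and deep regression collapse is its global optimum. The solution reverses the multi-task prediction of the UFM and replaces its whitening threshold by one that depends on depth.

Our results concern global optima with unpenalized biases, and say nothing about the training dynamics. We have not optimized $\mu_0$, which may lie well below the values used in practice. For finite samples we proved stability and the multi-task reversal, but not exact optimality of the collapsed network. Determining which non-Gaussian targets share that property, and solving the model above the threshold, remain open.

\appendix

\section{Gaussian channels}

Let $X\in\R^d$ be square integrable. For $s_1,\dots,s_d\ge0$, observe $O_k=\sqrt{s_k}X_k+Z_k$ with independent standard Gaussian noise. Let $J=2I(X;O)$ be twice the mutual information, and let $m_k=\E\Var(X_k\mid O)$. The I-MMSE relation \cite{gsv,palomar} states that $J$ is continuous on $[0,\infty)^d$ and continuously differentiable on $(0,\infty)^d$, with
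\begin{equation}\label{eq:immse}
\partial J/\partial s_k=m_k .
\end{equation}
When all $s_k$ equal $s$, we write $J_X(s)$ and $m_k(s)$. Thus $J_X'=\mmse_X$, and $J_X$ is unchanged by isometries of $X$. Since Gaussians maximize entropy for a given covariance,
\begin{equation}\label{eq:maxent}
0\le J_X(s)\le\log\det(I+s\Cov X).
\end{equation}
Part (a) of the next lemma is the theorem of \cite{aishwarya}, and part (b) is the single-crossing property \cite{gwsv,bustin}. We include short proofs of the forms we need.

\begin{lemma}\label{lem:channel}
\textnormal{(a)} If $T$ is 1-Lipschitz, then $J_{T(X)}(s)\le J_X(s)$.

\textnormal{(b)} If $X_k$ is not almost surely constant, then $1/m_k(s)-s$ is positive and nondecreasing in $s\ge0$.

\textnormal{(c)} If $G\sim\cN(0,\Gamma)$ and $\Delta=X-G$, then
\[
J_X(s)\ge\log\det(I+s\Gamma)+2\langle s(I+s\Gamma)^{-1}G,\Delta\rangle-s\|\Delta\|^2 .
\]
\end{lemma}

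\begin{proof}
(a) Observe $(X,T(X))$ with signal-to-noise ratio $(1-u)s$ on the first block and $us$ on the second. As $u$ goes from $0$ to $1$, $J$ goes from $J_X(s)$ to $J_{T(X)}(s)$. By \eqref{eq:immse}, its derivative is $s\,\E[\tr\Cov(T(X)\mid O)-\tr\Cov(X\mid O)]$. This is nonpositive, because the trace of a covariance is half the mean squared distance between two independent copies.

(b) The posterior is equivalent to the prior, so $m:=m_k(s)>0$. An observation at level $s+t$ is equivalent to a pair of observations $O,O'$ at levels $s,t$ with independent noises. Put $e=\E[X_k\mid O]$. The estimator $e+\frac{m\sqrt t}{1+tm}(O_k'-\sqrt t\,e)$ has mean squared error $m/(1+tm)$. Hence $1/m_k(s+t)\ge1/m_k(s)+t$. Positivity follows from the value at $s=0$.

(c) Let $O=\sqrt sX+Z$ and $A=I+s\Gamma$. Writing the entropy of $O$ as a cross-entropy minus a relative entropy gives
\[
J_X(s)=\log\det A+\tr\bigl(A^{-1}(\E[OO^T]-A)\bigr)-2\,\mathrm{KL}\bigl(O\,\|\,\sqrt sG+Z\bigr).
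\]
We have $\E[OO^T]-A\succeq s\,\E[G\Delta^T+\Delta G^T]$. By joint convexity, the relative entropy is at most $s\|\Delta\|^2/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:cost}}

We construct functionals $\Psi_\tau$, indexed by a continuous depth $\tau\ge2$, that activations cannot increase and that a weight matrix increases by at most its squared norm. Lemma \ref{lem:step} reduces this property to a scalar inequality, and Lemma \ref{lem:schedule} supplies a family of candidates.

\subsection{Passing through one layer}

\begin{definition}
A \emph{schedule} is a $C^1$ function $y(\tau,v)$, for $\tau\ge2$ and $v>0$, such that $y$ and $\partial_\tau y$ are nonincreasing in $v$, and such that $y+\tau\log v$ and $\partial_\tau y+\log v$ are bounded when $\tau$ is bounded. Given a schedule and a \emph{cutoff} $\varepsilon\ge0$, set
\[
\Psi_\tau(X)=\int_\varepsilon^\infty J_X\bigl(e^{y(\tau,v)}\bigr)\,dv,\qquad
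g_\tau(\lambda)=\int_\varepsilon^\infty\log\bigl(1+\lambda e^{y(\tau,v)}\bigr)\,dv .
\]
For $x,\lambda>0$, set
\begin{equation}\label{eq:Lambda}
\Lambda_\tau(x,\lambda)=\partial_\tau g_\tau(\lambda)+\lambda g_\tau'(\lambda)\log x
=\int_\varepsilon^\infty(\partial_\tau y+\log x)\frac{\lambda e^y}{1+\lambda e^y}\,dv .
\end{equation}
\end{definition}

All these integrals converge, by \eqref{eq:maxent} and because $e^y$ is comparable to $v^{-\tau}$.

\begin{lemma}\label{lem:step}
Let $l\ge2$. Let $\chi\ge0$ be continuous on $[l,l+1]\times[0,\infty)$, and suppose that $\Lambda_\tau(x,\lambda)\le\chi(\tau,x)$ for all $\tau\in[l,l+1]$ and $x,\lambda>0$. Then, for every square-integrable $X$ and every 1-Lipschitz $T$,
\[
\Psi_{l+1}\bigl(WT(X)+b\bigr)\le\Psi_l(X)+\sum_k\int_l^{l+1}\chi(\tau,x_k)\,d\tau,
\]
where the $x_k$ are the eigenvalues of $W^TW$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:channel}(a), we may drop $T$ and $b$. Rotate $X$ so that $W^TW=\diag(x_k)$. For $\eta>0$, the vector $WX$ is a 1-Lipschitz image of $\diag(\sqrt{x_k+\eta})X$. Letting $\eta\downarrow0$ at the end, we may therefore assume that $W=\diag(\sqrt{x_k})$ with all $x_k>0$.

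Put $X^\tau=W^{\tau-l}X$, and let $m_k^\tau(s)$ be its coordinate errors. Observing $X^\tau$ at level $s$ is the same as observing $X$ at levels $sx_k^{\tau-l}$. Thus \eqref{eq:immse} gives
\[
\frac{d}{d\tau}J_{X^\tau}(e^{y})=\sum_k(\partial_\tau y+\log x_k)\,e^ym_k^\tau(e^y).
\]
By Lemma \ref{lem:channel}(b), $s\,m_k^\tau(s)\le\min\{1,s\Var X_k^\tau\}$. The right-hand side is therefore $O((1+|\log v|)\min\{1,v^{-2}\})$, and we may integrate in $\tau$ and $v$ in either order. It remains to show, for fixed $\tau$ and $k$, that
\begin{equation}\label{eq:onecoord}
\int_\varepsilon^\infty(\partial_\tau y+\log x_k)\,e^ym_k^\tau(e^y)\,dv\le\chi(\tau,x_k).
\end{equation}
The factor $\partial_\tau y+\log x_k$ is nonincreasing in $v$ and tends to $-\infty$. If it is never positive, or if $X_k$ is constant, then \eqref{eq:onecoord} is clear. Otherwise the factor vanishes at some $v_0$. Put $s_0=e^{y(\tau,v_0)}$, and define $\lambda>0$ by $1/\lambda=1/m_k^\tau(s_0)-s_0$.

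For $v<v_0$, the factor is nonnegative and $s=e^y\ge s_0$, so $m_k^\tau(s)\le\lambda/(1+\lambda s)$ by Lemma \ref{lem:channel}(b). For $v>v_0$, the factor is nonpositive and $m_k^\tau(s)\ge\lambda/(1+\lambda s)$. Hence the integral in \eqref{eq:onecoord} is at most $\Lambda_\tau(x_k,\lambda)\le\chi(\tau,x_k)$.
\end{proof}

For the first layer, put $A_2=(\Cov X_2)^{1/2}$. Its trace is the nuclear norm of $W_2(\Cov H)^{1/2}$. Together with \eqref{eq:maxent}, this gives
\begin{equation}\label{eq:first}
\Psi_2(X_2)\le\tr g_2(A_2^2),\qquad \Delta_0:=\|H\|^2+\|W_2\|_F^2-2\tr A_2\ge0 .
\end{equation}

We now change variables. Write $p=1/\tau$, $\rho=\lambda^p$, $g_\tau(\lambda)=\tau F(p,\rho)$ and $\varphi=\rho\,\partial_\rho F>0$. We call $F$ the \emph{profile} of the schedule and cutoff. By the chain rule and the inequality $\varphi\log(x/\varphi)\le x-\varphi$,
\begin{equation}\label{eq:ham}
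\Lambda_\tau(x,\lambda)=F-p\,\partial_pF+\varphi\log\frac x\rho\le x+\cH[F],\qquad
\cH[F]:=F-p\,\partial_pF+\varphi\log\frac\varphi\rho-\varphi .
\end{equation}
Applying \eqref{eq:first} and then Lemma \ref{lem:step} with $\chi=x$ to each layer yields the following criterion:
\begin{equation}\label{eq:criterion}
\text{if } F\le\rho \text{ and } \Lambda_\tau(x,\lambda)\le x \text{ everywhere, then every network has } R\ge\Psi_L(\hat Y).
\end{equation}

\subsection{Schedules with a prescribed profile}

\begin{lemma}\label{lem:schedule}
Let $\cV$ be a finite-dimensional normed space of real rational functions that are bounded on the closed right half-plane. For $\alpha\in\cV$, put $F_\alpha(\rho)=\rho(1+\alpha(\rho))$. There are $\delta_0>0$ and a smooth function $z(p,\alpha,t)$, defined for $0\le p\le\frac12$, $\|\alpha\|\le\delta_0$ and $t\in\R$, such that $z-t$ and each of its derivatives are bounded, and:

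\textnormal{(a)} For $p,\rho>0$,
\begin{equation}\label{eq:rep}
F_\alpha(\rho)=\int_0^\infty p\log\Bigl(1+e^{(\log\rho-z(p,\alpha,\log v))/p}\Bigr)\,dv .
\end{equation}

\textnormal{(b)} If $(\alpha_p)_{0<p\le1/2}$ is a $C^1$ path with $\|\alpha_p\|+\|\partial_p\alpha_p\|\le\delta_0$, then $y(\tau,v)=-\tau z(p,\alpha_p,\log v)$, with $p=1/\tau$, is a schedule. Its profile at cutoff $0$ is $F_{\alpha_p}$.
\end{lemma}

\begin{proof}
For real $\zeta$, define
\[
\Omega(p,\alpha,\zeta)=\frac{\operatorname{Im}F_\alpha(e^{\zeta+i\pi p})}{\pi p}
=e^\zeta\int_0^1\operatorname{Re}\bigl[e^{i\pi pu}F_\alpha'(e^{\zeta+i\pi pu})\bigr]\,du .
\]
The second expression is smooth down to $p=0$. Each $(\rho\partial_\rho)^j\alpha$ is bounded on the closed right half-plane. Hence $e^{-\zeta}\Omega$ is the sum of $\frac{\sin\pi p}{\pi p}\ge\frac2\pi$ and a term linear in $\alpha$ that is $O(\|\alpha\|)$, as is each of its derivatives in $(p,\zeta)$. For small $\delta_0$, it follows that $\log\Omega-\zeta$ and its derivatives are bounded, and that $\frac12\le\partial_\zeta\log\Omega\le2$. Let $z(p,\alpha,\cdot)$ be the inverse of $\log\Omega(p,\alpha,\cdot)$. It has the stated bounds, and $z(p,0,t)=t-\log\frac{\sin\pi p}{\pi p}$.

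(a) The function $g(\lambda)=\tau F_\alpha(\lambda^p)$ is analytic off $(-\infty,0]$, extends continuously to each side of the cut, and is $O(|\lambda|^p)$. Cauchy's formula for $g(\lambda)/\lambda$ on a keyhole contour gives
\[
g(\lambda)=\int_0^\infty\frac{\lambda}{1+s\lambda}\,w(s)\,ds,\qquad
w(s)=\frac1\pi\operatorname{Im}g(-1/s+i0)=\Omega(p,\alpha,-p\log s).
\]
Now $w(s)>v$ exactly when $s<e^{-\tau z(p,\alpha,\log v)}$. Writing $w(s)=\int_0^\infty\mathbf 1\{w(s)>v\}\,dv$ and integrating first in $s$ gives \eqref{eq:rep}.

(b) The function $y$ decreases in $v$, and
\[
\partial_\tau y=-z+p\,(\partial_pz+\partial_\alpha z\cdot\partial_p\alpha_p).
\]
At $\alpha=0$ we have $\partial_tz=1$ and $\partial_t\partial_pz=0$. The derivative of $\partial_\tau y$ in $t=\log v$ is therefore $-1+O(\delta_0)$, which is negative after decreasing $\delta_0$. The boundedness conditions follow from the bounds on $z-t$, and the profile is given by (a).
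\end{proof}

\subsection{The three parts of the theorem}

\begin{proof}[Proof of Theorem \ref{thm:cost}$(i)$]
Take $\alpha_p=0$ and $\varepsilon=0$. Then $F=\varphi=\rho$ and $\cH[F]=0$, so \eqref{eq:ham} and \eqref{eq:criterion} give $R\ge\Psi_L(\hat Y)$. Here $w(s)=\frac{\sin\pi p}{\pi p}s^{-p}$, and Tonelli's theorem gives $\Psi_L(\hat Y)=\int_0^\infty\mmse_{\hat Y}(s)w(s)\,ds=L\,S_{1/L}(\hat Y)$. For Gaussian outputs, \eqref{eq:collapsed} attains the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}$(ii)$]
A positive cutoff discards the large signal-to-noise ratios, and with them the sensitivity to fine scales. We construct a profile with positive cutoff that satisfies \eqref{eq:criterion} and remains exact at $r_1,\dots,r_m$. The construction treats all $p\in(0,\frac12]$ at once and does not involve $L$ or $n$. Its constants are uniform on compact sets of tuples $r_1>\dots>r_m>0$.

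\textbf{Step 1: creating slack.} Let $\cV$ consist of the polynomials of degree at most $2m$ divided by $(1+\rho)^{2m}$. Let $\cV_0$ be the subspace where the degree is less than $2m$. Put
\[
Q(\rho)=\rho\prod_{j=1}^m\Bigl(\frac{\rho-r_j}{1+\rho}\Bigr)^2 .
\]
Then $Q/\rho\in\cV$. Writing $Q=\rho f^2$, we see that $\rho Q'^2/Q=(f+2\rho f')^2$ is bounded. Fix $\delta>0$ with $4\delta\rho Q'^2\le Q$ and $\delta\|Q/\rho\|\le\delta_0/2$, and let $F^0=\rho-\delta Q$. Since $\log t\le t-1$, every profile satisfies
\begin{equation}\label{eq:Hbound}
\cH[F]\le F-\rho-p\,\partial_pF+\rho(\partial_\rho F-1)^2 .
\end{equation}
Thus $F^0-\rho$ and $\cH[F^0]$ are both at most $-\delta Q/2$, and both vanish at each $r_j$. Since $Q''(r_j)>0$, there is a union $\mathcal U$ of small disjoint compact intervals centered at the $r_j$ on which both functions have second derivative at most a negative constant. Outside $\mathcal U$, the ratio $Q/\rho$ is bounded below by a positive constant.

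\textbf{Step 2: cutting off and correcting.} For $\alpha\in\cV_0$ with $\|\alpha\|\le\delta_0/4$, apply \eqref{eq:rep} to $\alpha-\delta Q/\rho$. Let $E_\varepsilon(p,\alpha,\rho)\ge0$ be the part of that integral over $0<v<\varepsilon$. For $\rho\in\mathcal U$ and small $\varepsilon$, the quantity $u=\log\rho-z=-\log v+O(1)$ is at least $1$ on this range, and its derivatives in $(p,\alpha,\rho)$ are bounded. The integrand is
\[
p\log(1+e^{u/p})=u+p\log(1+e^{-u/p}),
\]
and the last term has bounded derivatives of every order on $u\ge1$, $0<p\le\frac12$. So, for $\rho\in\mathcal U$, the function $E_\varepsilon$ and its derivatives in $(p,\alpha,\rho)$ up to order four are $O(\varepsilon\log(1/\varepsilon))$. Below, $o(1)$ refers to $\varepsilon\to0$, uniformly in $p$.

By Hermite interpolation, the map sending $\alpha\in\cV_0$ to the values and first derivatives of $\rho\,\alpha(\rho)$ at $r_1,\dots,r_m$ is a linear isomorphism onto $\R^{2m}$. The contraction mapping and implicit function theorems therefore give a smooth path $\alpha_p\in\cV_0$, with $\|\alpha_p\|+\|\partial_p\alpha_p\|=o(1)$, such that $\rho\,\alpha_p(\rho)$ and $E_\varepsilon(p,\alpha_p,\rho)$ agree to first order at each $r_j$.

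Take the schedule given by Lemma \ref{lem:schedule}(b) for the path $\alpha_p-\delta Q/\rho$. Its profiles at cutoffs $0$ and $\varepsilon$ are, respectively,
\[
\bar F=F^0+\rho\,\alpha_p(\rho)\qquad\text{and}\qquad F=\bar F-E_\varepsilon(p,\alpha_p,\rho).
\]
By construction,
\begin{equation}\label{eq:nodes}
F(p,r_j)=r_j,\qquad\partial_\rho F(p,r_j)=1\qquad\text{for all $p$ and $j$.}
\end{equation}

\textbf{Step 3: checking \eqref{eq:criterion}.} As functions of $\rho\in\mathcal U$, we have $F\to F^0$ in $C^3$ and $\partial_pF\to0$ in $C^2$, uniformly in $p$. For small $\varepsilon$, both $F-\rho$ and $\cH[F]$ are therefore concave on each interval of $\mathcal U$. By \eqref{eq:nodes}, at $r_j$ we have $F=\varphi=\rho$ and $\partial_pF=\partial_p\partial_\rho F=0$. Also,
\[
\partial_\rho\cH[F]=-p\,\partial_p\partial_\rho F+(\partial_\rho\varphi)\log(\varphi/\rho).
\]
So both concave functions vanish at $r_j$ together with their first derivatives, and hence are nonpositive on $\mathcal U$. By \eqref{eq:ham}, the two conditions in \eqref{eq:criterion} hold when $\rho\in\mathcal U$.

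Now let $\rho\notin\mathcal U$. For small $\varepsilon$, using \eqref{eq:Hbound},
\[
F\le\bar F\le\rho-\delta Q+o(1)\rho\le\rho,\qquad
\cH[\bar F]\le-\delta Q+2\delta^2\rho Q'^2+o(1)\rho\le0 .
\]
Hence the integral in \eqref{eq:Lambda}, taken over all $v>0$, is at most $x$. Its integrand changes sign at most once, from positive to negative, as $v$ increases. So either the part over $(0,\varepsilon)$ is nonnegative or the part over $(\varepsilon,\infty)$ is nonpositive. In both cases $\Lambda_\tau(x,\lambda)\le x$ at cutoff $\varepsilon$.

\textbf{Step 4: conclusion.} Fix such an $\varepsilon\in(0,1)$. By \eqref{eq:criterion}, and by Lemma \ref{lem:channel}(c) integrated over $v>\varepsilon$,
\[
R\ge\Psi_L(\hat Y)\ge\tr g_L(\Gamma)+2\langle g_L'(\Gamma)G,\hat Y-G\rangle-g_L'(0)\|\hat Y-G\|^2 .
\]
By \eqref{eq:nodes}, $g_L(\Gamma)=L\Gamma^{1/L}$ and $g_L'(\Gamma)=\Gamma^{1/L-1}$. Finally, with $C=\exp\sup|z-t|$,
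\[
g_L'(0)=\int_\varepsilon^\infty e^{y(L,v)}\,dv\le\int_\varepsilon^\infty(C/v)^L\,dv\le(C/\varepsilon)^L .
\]
This proves \eqref{eq:tangent} with $K=C/\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}$(iii)$]
Let $A_2$ be as in \eqref{eq:first}, and put $A_l=W_l^TW_l$ for $l\ge3$. Fix $l\in\{2,\dots,L\}$ and $a\ge0$, and let $f(\rho)=\rho/(1+a\rho)$. If $l=2$, put $\theta\equiv1$. Otherwise choose a smooth $\theta(\tau)$ that equals $0$ for $\tau\le l-1$ and $1$ for $\tau\ge l$. For small $|\eta|$, Lemma \ref{lem:schedule} gives a schedule with cutoff $0$ and profile $F=\rho+\eta p\,\theta(1/p)f(\rho)$.

Put $B=x-\rho-\rho\log(x/\rho)\ge0$. Since $0\le f'\le1$, the identity in \eqref{eq:ham} gives
\[
\Lambda_\tau(x,\lambda)\le x-B+\eta\theta'(\tau)f(x)+C|\eta|\bigl(|\rho-x|+\rho|\log(x/\rho)|\bigr).
\]
The last bracket is at most $C(\sqrt{xB}+B)$. To check this, set $x=1$ by homogeneity and compare the two sides as $\rho\to0$, $\rho\to1$ and $\rho\to\infty$. Hence, for small $|\eta|$,
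\[
\Lambda_\tau(x,\lambda)\le(1+C\eta^2)x+\eta\theta'(\tau)f(x),
\]
and the right-hand side is nonnegative. Lemma \ref{lem:step} and \eqref{eq:first} now give
\[
\Psi_L(\hat Y)\le(1+C\eta^2)R-\Delta_0+\eta\tr f(A_l).
\]
Along the sequence, Lemma \ref{lem:channel}(c) with optimal couplings, followed by Fatou's lemma, gives
\[
\liminf\Psi_L(\hat Y)\ge\tr g_L(\Gamma)=L\tr\Gamma^{1/L}+\eta\tr f(\Gamma^{1/L}).
\]
Taking $\eta=0$ shows that $\Delta_0\to0$. Dividing by $|\eta|$ and letting $\eta\to0$ from each side shows that $\tr f(A_l)\to\tr f(\Gamma^{1/L})$.

Let $x_k$ be the eigenvalues of $A_l$. The measures $\sum_kx_k\delta_{x_k}$ have bounded mass and support, and we have shown that their integrals against $1/(1+ax)$ converge for all $a\ge0$. These integrals determine a measure. So the measures converge weakly to the corresponding measure for $\Gamma^{1/L}$. Consequently, the $n$ largest eigenvalues converge to those of $\Gamma^{1/L}$, and the sum of the others tends to zero. This settles $l\ge3$.

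For $W_2$, pad with zeros so that $W_2$ and $B_0=(\Cov H)^{1/2}$ are square and of the same size. Multiply $W_2$ on the left by an orthogonal matrix to obtain $W$ with $WB_0\succeq0$. Then $WB_0$ has the eigenvalues of $A_2$, and $\|W-B_0\|_F^2\le\Delta_0\to0$. Thus $WW^T-WB_0=W(W-B_0)^T\to0$ in nuclear norm. By Lidskii's inequality, the eigenvalues of $WW^T$ and of $A_2$ have the same $\ell^1$ limit.
\end{proof}

\section{Proofs of Theorem \ref{thm:main} and the remaining results of Section \ref{sec:model}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Gamma=\Cov Y^*=\beta_\mu(\Sigma)^2$ and $\Delta=\hat Y-Y^*$. For $\mu$ in a small closed interval starting at $0$, the distinct eigenvalues of $\Gamma^{1/L}$ stay distinct and vary continuously. One constant $K$ in \eqref{eq:tangent} therefore serves for all these $\mu$. The equation for $\beta_\mu$ says that
\begin{equation}\label{eq:resid}
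Y-Y^*=\mu\Gamma^{1/L-1}Y^* .
\end{equation}
Apply \eqref{eq:tangent} with $G=Y^*$. The terms linear in $\Delta$ cancel, and
\[
2\cL=\|Y-Y^*\|^2-2\langle Y-Y^*,\Delta\rangle+\|\Delta\|^2+\mu R\ge2\cL^*+(1-\mu K^L)\|\Delta\|^2 .
\]
This gives \eqref{eq:growth} once $\mu\le K^{-L}/2$. The ReLU imitations of the collapsed network show that the infimum is $\cL^*$. Along a minimizing sequence $\Delta\to0$, so $\MSE\to\tr D_\mu(\Sigma)$ and $R\to L\tr\Gamma^{1/L}$. Theorem \ref{thm:cost}$(iii)$ gives the singular values.

If $\Sigma=I_n$ and $\mu\le\frac14$, the intermediate value theorem gives $\beta_\mu(1)\in[\frac12,1]$. Then $m=1$ and $r_1\in[\frac12,1]$ for all $n$ and $L$, so $K$ is an absolute constant.
\end{proof}

On a finite training set, the ReLU model has a global minimum. Indeed, the weights and features are bounded on sublevel sets. The biases can be taken bounded too, layer by layer: the bias of a unit that is always on or always off can be moved until some preactivation is zero, with a compensating change in the next bias.

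\begin{proof}[Proof of Corollary \ref{cor:finite}]
Call the given targets $Y'$. Enlarge the probability space so that $Y'=Y+E$ with $Y\sim\cN(0,\Sigma)$ and $\|E\|=\omega$. Put $A=\beta_\mu(\Sigma)\Sigma^{-1/2}$, so that $0\prec A\preceq I$, and let $\Gamma=\beta_\mu(\Sigma)^2$.

Use the weights in \eqref{eq:collapsed} with $H=\Gamma^{\frac1{2L}-\frac12}AY'$. By \eqref{eq:resid}, twice the loss of this network on $Y'$ is $\langle Y',(I-A)Y'\rangle+\mu(L-1)\tr\Gamma^{1/L}$. With $Y$ in place of $Y'$, this expression equals $2\cL^*$. The optimal loss $\cL'$ on $Y'$ therefore satisfies
\[
2\cL'\le2\cL^*+2\langle E,Y-Y^*\rangle+\omega^2 .
\]
Let $\hat Y$ be the output of a global minimum, and put $d=\|\hat Y-Y^*\|$. Expanding $\|\hat Y-Y-E\|^2$ and using \eqref{eq:growth} gives
\[
2\cL'\ge2\cL^*+\tfrac12d^2+2\langle E,Y-Y^*\rangle-2\omega d+\omega^2 .
\]
Hence $d\le4\omega$, and $\bigl|\|\hat Y-Y'\|-\|Y^*-Y\|\bigr|\le5\omega$.
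\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
Since $\beta_\mu(1)\ge\frac12$, each coordinate contributes at least $\mu L\,4^{-1/L}\ge0.9\mu L$ to $2\cL^*$ for large $L$. It suffices to fit two coordinates with doubled loss below $1.8\mu L$, because the others can be handled in parallel by the ReLU imitation of the collapsed network.

Let $k=\lfloor e^{L/50}\rfloor$, and list the points of $k^{-1}\mathbb Z^2\cap[-k,k]^2$ as $z_0,\dots,z_{N-1}$, where $N\le9k^4$. Let the scalar feature $H$ be the index of a point nearest to $(Y_1,Y_2)$. The output $z_H$ has MSE $O(k^{-2})$. We can write
\[
z_H=z_0+\sum_{j=0}^{N-2}c_j\,\mathrm{ReLU}(H-j),
\]
where $c_0=z_1-z_0$ and $c_j=z_{j+1}-2z_j+z_{j-1}$ for $j\ge1$, so that $|c_j|\le6k$. Let $W_2,\dots,W_{L-2}$ be the scalar $1$, let $W_{L-1}$ be a column of ones, and let $W_L$ have columns $c_j$. Then $\|H\|\prod_l\|W_l\|_F\le6kN^2\le k^{10}$ for large $L$.

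By homogeneity, we can rescale the features, weights and biases to make these $L$ norms equal without changing the output. Then $R\le Lk^{20/L}\le e^{0.4}L<1.5L$. The doubled loss is at most $1.5\mu L+O(e^{-L/25})$, which is below $1.8\mu L$ for large $L$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:inputs}]
We have $\|H-\E H\|^2\le\tr\Cov(W_1x)\le\|W_1\|_F^2$. Absorbing $\E H$ into $b_2$ turns a network with inputs into a network in the sense of \eqref{eq:loss}, with the same output and no larger penalty. So all lower bounds carry over, as does Theorem \ref{thm:cost}$(iii)$.

Conversely, a feature vector $H=BY$ equals $W_1(x-\E x)$ for $W_1=B\Cov(Y)^{1/2}U$, and $\|W_1\|_F^2=\|H\|^2$. The first ReLU is bypassed with a large bias, like the others. The proofs of the listed results use only the lower bounds, comparison with linear networks having such features, and variations of the last layer.
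\end{proof}

\section{Proof of Theorem \ref{thm:multi}}

\begin{proof}
For $L\ge3$, the function $t\mapsto t^{-q}$ is strictly convex. For any matrix $A\succ0$, Jensen's inequality in an eigenbasis gives
\begin{equation}\label{eq:jensen}
(A^{-q})_{ii}\ge(A_{ii})^{-q},
\end{equation}
with equality only if the $i$-th coordinate vector is an eigenvector of $A$. Summing over $i$ with $A=\Sigma$ shows that $\gamma_L(\Sigma)>1$. Part $(i)$ follows from Theorem \ref{thm:main} and \eqref{eq:D}.

For part $(ii)$, consider any sequence of training sets with targets converging to $\cN(0,\Sigma)$, weight decays $\mu\to0$, and global minima. It suffices to show that the lower limit of the ratio of the MSEs is at least $\gamma_L(\Sigma)$. Note that $\Cov Y\to\Sigma$.

\textbf{Single-task models.} Take a scalar target of variance $\sigma^2$, with any distribution, and let $t$ be the standard deviation of the output. Then $t\le\|H\|\prod_l\|W_l\|_F\le(R/L)^{L/2}$ and $\MSE\ge(\sigma-t)^2$. Thus
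\[
2\cL\ge(\sigma-t)^2+\mu Lt^{2/L},
\]
and a collapsed network attains the right-hand side for each $t$. Comparison with $t=\sigma$ shows that a minimizing $t$ is within $O(\sqrt\mu)$ of $\sigma$, where the only critical point is $\beta_\mu(\sigma^2)$. So every global minimum has $\MSE=D_\mu(\sigma^2)$ for small $\mu$, locally uniformly in $\sigma$. Therefore $\MSE(\text{n-single})/\mu^2\to\sum_i\sigma_i^{-2q}$.

\textbf{The multi-task model.} Comparison with the collapsed network with output $Y$ gives
\[
\MSE+\mu R\le\mu L\tr(\Cov Y)^{1/L}.
\]
Hence $\MSE\to0$, and Theorem \ref{thm:cost}$(iii)$ applies with $\Gamma=\Sigma$. The ordered eigenvalues $x_i$ of $W_LW_L^T$ converge to $\lambda_i^{1/L}$. The ordered eigenvalues $\hat\lambda_i$ of $\Cov\hat Y$ converge to $\lambda_i$.

Optimality in $b_L$ gives $\E\hat Y=0$. Multiplying $(W_L,b_L)$ on the left by a matrix and differentiating at the identity gives $\E[(Y-\hat Y)\hat Y^T]=\mu W_LW_L^T$. Projecting each coordinate of the residual onto the span of the coordinates of $\hat Y$, we obtain
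\[
\MSE(\text{multi})\ge\mu^2\tr\bigl((W_LW_L^T)^2(\Cov\hat Y)^{-1}\bigr)\ge\mu^2\sum_{i=1}^n\frac{x_i^2}{\hat\lambda_i}.
\]
The last step holds because the trace of a product of two positive semidefinite matrices is at least the sum of the products of their oppositely ordered eigenvalues. The final sum tends to $\sum_i\lambda_i^{-q}$, which completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:white}}

\begin{proof}
In Theorem \ref{thm:main}, the limiting residual $Y-Y^*$ has covariance $D_\mu(\Sigma)$. Apply this to the whitened and normalized targets, whose covariances are $I$ and $P$. Multiplying the residuals by $\Sigma^{1/2}$ and $V^{1/2}$, respectively, gives the two formulas.

By \eqref{eq:D}, the errors for unprocessed, whitened and normalized targets, divided by $\mu^2$, converge to
\[
\tr\Sigma^{-q},\qquad\tr\Sigma,\qquad\sum_{i=1}^n\sigma_i^2(P^{-q})_{ii}.
\]
Comparing the first two limits proves $(i)$. If $L\ge3$ and $P\ne I$, then \eqref{eq:jensen} gives $(P^{-q})_{ii}\ge1$ for all $i$, with strict inequality for some $i$. The third limit then exceeds the second, which proves $(ii)$.
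\end{proof}

\end{document}
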